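# Exact limits of inverse covariance estimation for high-dimension, low-sample-size data

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how accurately the inverse of a $d\times d$ spiked covariance matrix $\Sigma$ can be estimated from $n=d^\gamma$ observations, $0<\gamma<1$, when no sparsity is assumed. Apart from boundary values of the exponents, we find the exact minimax relative error for the quadratic forms $v^T\Sigma^{-1}v$. It is the reciprocal of a Chebyshev polynomial whose degree is an explicit function of $\gamma$ and the sizes of the spikes. When every spike satisfies the noise-reduction condition of Yata and Aoshima, a single matrix, given in closed form, attains this error. When one spike is polynomially below that threshold, no matrix improves on the zero matrix, although estimators that are not quadratic in $v$ can. A nonnegative definite matrix never improves on the zero matrix. This holds even for $n=d/\log d$, where an indefinite estimator is consistent. We also obtain the exact minimax error for the Mahalanobis distance between two populations.

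*Key words:* Chebyshev polynomial; Discriminant analysis; HDLSS; Inverse matrix; Minimax error; Noise reduction; Spiked model.

## 1. Introduction

Discriminant rules, tests of mean vectors and minimum-variance portfolios depend on a covariance matrix through its inverse. For high-dimension, low-sample-size (HDLSS) data the sample covariance matrix is singular, so a substitute is needed. Srivastava and Kubokawa [13] used a ridge-type inverse. Fan et al. [3] obtained consistency in factor models with a sparse error covariance. Donoho et al. [2] and Gavish et al. [5] found optimal eigenvalue shrinkers under white noise when $d/n$ converges.

Yata and Aoshima [16] introduced the noise-reduction methodology, which estimates an eigenvalue of order $d^\alpha$ consistently when $n\to\infty$ and $d^{1-2\alpha}/n\to0$. They built an inverse from it. Writing $\Sigma=H\Lambda H^T$ for the eigen-decomposition, they judged an estimator $\hat\Omega$ of $\Sigma^{-1}$ by comparing
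$$V=(v_{jk})=\Lambda^{1/2}H^T\hat\Omega H\Lambda^{1/2}\tag{1}$$
with $I_d$. Their estimator gets the leading entries right. However, $v_{jj}\to0$ for every non-spiked eigenvalue, and the estimator can be indefinite (Theorem 8 and Remark 13 of [16]). This raises three questions. How close to $I_d$ can $V$ be brought? Is the noise-reduction condition needed for that purpose? Can the indefiniteness be avoided? We answer all three.

The closest work on a single quadratic form concerns regression, where the residual variance is the reciprocal of a diagonal entry of an inverse covariance matrix. Verzelen and Gassiat [15] ruled out consistency in dense models with unknown design when $d\ge n^{1+c}$. For bounded, well-conditioned designs, Kong and Valiant [8] used polynomial approximation to show that an additive error $\varepsilon$ takes $d^{1-\Theta(1/\log(1/\varepsilon))}$ observations. See Hong et al. [6] and Lu [10] for recent work with $d>n$, and Fan et al. [4] for the sparse case. To our knowledge, earlier results give no exact constant, do not treat relative error under diverging eigenvalues, and do not separate matrix estimators from general ones.

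We work in the model of [16]. The data matrix $X=[x_1,\dots,x_n]=H\Lambda^{1/2}Z$ has i.i.d. columns, and $H$ is an arbitrary orthogonal matrix. The entries $z_{jk}$ of $Z$ are independent, with mean zero, variance one and $E(z_{jk}^4)\le M$. The eigenvalues $\lambda_1\ge\dots\ge\lambda_d$ satisfy
$$a_-d^{\alpha_j}\le\lambda_j\le a_+d^{\alpha_j}\ \ (j\le m),\qquad c_-\le\lambda_j\le c_+\ \ (j>m).\tag{2}$$
Here $m\ge1$, $\alpha_1\ge\dots\ge\alpha_m>0$, $0<a_-<a_+$, $0<c_-<c_+$ and $M\ge3$ are fixed. We denote this class of distributions by $\mathcal P_d$. Unless stated otherwise, $n=\lfloor d^\gamma\rfloor$ with $0<\gamma<1$, and $d\to\infty$.

Section 2 states the minimax errors. Section 3 constructs the optimal matrix estimator. Section 4 treats small spikes and nonnegative definite estimators. Section 5 gives an application to discriminant analysis. The proofs are in the Appendix.

## 2. Minimax errors

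Let $\theta(v)=v^T\Sigma^{-1}v$. We say that an estimator $\hat\theta(v)$ has *error at most $\rho$* if
$$\sup_{P\in\mathcal P_d}\ \sup_{v\ne0}\ P\left(\left|\frac{\hat\theta(v)}{\theta(v)}-1\right|>\rho\right)\to0 .\tag{3}$$
We take the infimum of such $\rho$ over three classes of estimators:

- $\rho_{\rm all}$, over all measurable functions of $(X,v)$;
- $\rho_{\rm sym}$, over $\hat\theta(v)=v^T\hat\Omega v$ with $\hat\Omega=\hat\Omega(X)$ symmetric;
- $\rho_{\rm nnd}$, over the same estimators with $\hat\Omega$ nonnegative definite.

The zero matrix shows that $\rho_{\rm all}\le\rho_{\rm sym}\le\rho_{\rm nnd}\le1$. For a matrix estimator, (3) says that $|u^TVu-1|\le\rho$ with probability tending to one for each unit vector $u$. By polarization, the same bound then holds for each entry of $V-I_d$.

Put $\alpha_*=(1-\gamma)/2$. The noise-reduction condition $d^{1-2\alpha_j}/n\to0$ is the inequality $\alpha_j>\alpha_*$. We call the $j$-th spike *visible* if it holds, and *hidden* otherwise. For $i=1,2$, define
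$$k_i=\frac{\gamma-4\sum_{j=i}^m(\alpha_*-\alpha_j)_+}{1-\gamma},\qquad K_i=\max(0,\lfloor k_i\rfloor).$$
Let $T_K$ be the Chebyshev polynomial of degree $K$, and put
$$\rho(K)=1\Big/\,T_K\Big(\frac{c_++c_-}{c_+-c_-}\Big).$$

**Theorem 1.** *Assume that $k_2$ is not a positive integer. Then*

**(i)** $\rho_{\rm all}=\rho(K_2)$;

**(ii)** $\rho_{\rm sym}=\rho(K_2)$ *if* $\alpha_m>\alpha_*$, *and* $\rho_{\rm sym}=1$ *if* $\alpha_m<\alpha_*$;

**(iii)** $\rho_{\rm nnd}=1$.

*The values are the same when $\mathcal P_d$ is restricted to Gaussian distributions.*

When all spikes are visible, $K_2=\lfloor\gamma/(1-\gamma)\rfloor$. The error is then a step function of $\gamma$ that depends on neither the number nor the sizes of the spikes. Table 1 gives an example.

Table 1. The error $\rho_{\rm all}=\rho_{\rm sym}$ when all spikes are visible and $c_+/c_-=4$.

| $\gamma$ | $(0,\frac12)$ | $(\frac12,\frac23)$ | $(\frac23,\frac34)$ | $(\frac34,\frac45)$ | $(\frac45,\frac56)$ |
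|---|---|---|---|---|---|
| Error | 1 | 0.600 | 0.220 | 0.074 | 0.025 |

To see the effect of a hidden spike, keep $c_+/c_-=4$ and take $\gamma=0.78$, $m=2$ and $\alpha_1=1$. If $\alpha_2=0.2$, then $\rho_{\rm all}=\rho_{\rm sym}\approx0.074$. If $\alpha_2=0.05$, then $\rho_{\rm all}\approx0.220$ and $\rho_{\rm sym}=1$.

**Corollary 1.** *Let $n=n(d)$ be any sequence with $n/d\to0$. Then*
$$\rho_{\rm all}=0\iff\rho_{\rm sym}=0\iff \log n/\log d\to1,$$
*whereas $\rho_{\rm nnd}=1$ in every case.*

Thus $V\to I_d$ entrywise can be achieved with $n/d\to0$, but only by an indefinite estimator.

**Remark 1.** When $k_2$ is a positive integer, our proofs give $\rho(k_2)\le\rho_{\rm all}\le\rho(k_2-1)$. We do not determine the value there, nor that of $\rho_{\rm sym}$ when $\alpha_m=\alpha_*$.

## 3. Extrapolated noise-reduction methodology

First replace the sample by the vectors $(x_{2k}-x_{2k-1})/\sqrt2$. This preserves $\Sigma$, the independence and the fourth-moment bound. It makes every $z_{jk}$ symmetric, and it would also remove an unknown mean. Halving the sample size does not affect any exponent. In constructing and analyzing estimators, we therefore *assume that the $z_{jk}$ are symmetric* and keep the symbols $X$ and $n$.

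Write $S_D=n^{-1}X^TX=\sum_{j=1}^n\hat\lambda_j\hat u_j\hat u_j^T$ with $\hat\lambda_1\ge\dots\ge\hat\lambda_n$. For $w>0$, let $\hat\kappa=\hat\kappa(w)$ be the unique solution in $(-\infty,\hat\lambda_n)$ of
$$\frac1n\sum_{j=1}^n\frac1{\hat\lambda_j-\hat\kappa}=\frac1w.\tag{4}$$
Define
$$\tilde h_j=\{n(\hat\lambda_j-\hat\kappa)\}^{-1/2}X\hat u_j,\qquad \hat R(w)=\frac1w\Big(I_d-\sum_{j=1}^n\tilde h_j\tilde h_j^T\Big).$$
The rescaled directions $\tilde h_j$ and the form of $\hat R$ follow [16], with a different amount of noise subtracted. Equation (4) is the change of variable used in random matrix estimators such as those of Mestre [11].

The matrix $\hat R(w)$ estimates $(\Sigma+wI_d)^{-1}$. To measure its error on the scale of (1), put
$$Q(w)=\Lambda(\Lambda+wI_d)^{-1},\qquad D(w)=\Lambda^{1/2}H^T\hat R(w)H\Lambda^{1/2}-Q(w).$$

**Theorem 2.** *Let $n\le d$, $n\to\infty$ and $w/\{(d/n)^{1/2}\log n\}\to\infty$. Write $Q=Q(w)$ and $D=D(w)$. Then, for nonrandom $u$,*
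$$u^TDu=O_p\Big(\frac{\|Qu\|^2}{\sqrt n}\Big),\quad \|Du\|=O_p\Big(\frac{\|Q\|_F\|Qu\|}{\sqrt n}\Big),\quad \|D\|_F=O_p\Big(\frac{\|Q\|_F^2}{\sqrt n}\Big).$$
*These bounds are uniform in $u$ and in the distribution, with no restriction on the sizes of $\lambda_1,\dots,\lambda_m$.*

Theorem 2 requires a large $w$, while the target corresponds to $w=0$. We therefore extrapolate.

**[Extrapolated noise-reduction methodology]** For a polynomial $\pi$ of degree less than $N$ with $\pi(0)=1$, define
$$\hat\Omega[\pi]=\sum_{l=1}^N\beta_l\,\hat R(lw),\qquad \beta_l=(-1)^{l-1}\binom Nl\pi(-lw).\tag{5}$$

Our basic choice of $\pi$ is
$$\pi_K(t)=\rho(K)\,T_K\Big(\frac{c_++c_--2t}{c_+-c_-}\Big),$$
which satisfies $\pi_K(0)=1$ and $|\pi_K|\le\rho(K)$ on $[c_-,c_+]$.

**Theorem 3.** *Assume that $\alpha_m>\alpha_*$, and let $K$ be an integer with $0\le K<\gamma/(1-\gamma)$. Choose $\varepsilon\in(0,1/4)$ such that $K(\alpha_*+\varepsilon)<\gamma/2$ and $\alpha_m>\alpha_*+2\varepsilon$. Take $w=d^{\alpha_*+\varepsilon}$ and a fixed integer $N>K/\varepsilon$. Then $\hat\Omega[\pi_K]$ has error at most $\rho$ for every $\rho>\rho(K)$. Moreover,*
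$$v_{jj}=1+o_p(1)\ \ (j\le m),\qquad v_{jj}=1-\pi_K(\lambda_j)+o_p(1)\ \ (j>m),\qquad v_{jk}=o_p(1)\ \ (j\ne k).$$

**Remark 2.** The estimator needs one eigen-decomposition of $S_D$. It uses $c_\pm$ and the margin $\varepsilon$, but not the number of spikes or their values. The result is asymptotic, and we make no claim about its accuracy at moderate sample sizes.

## 4. Hidden spikes and definiteness

A hidden spike would cause no bias if it were a root of $\pi$. The same device removes outlying eigenvalues in the analysis of conjugate gradients [1]. Here the position of the root is unknown, so we include two candidates for it and take a minimum of maxima.

Let $\mathcal H=\{j\le m:\alpha_j\le\alpha_*\}$ and $\Xi=\prod_{j\in\mathcal H}[0,(a_-d^{\alpha_j})^{-1}]$. Define
$$\pi_{\xi,\xi'}(t)=\pi_K(t)\prod_{j\in\mathcal H}(1-\xi_jt)(1-\xi_j't),\qquad \hat\theta(v)=\min_{\xi\in\Xi}\max_{\xi'\in\Xi}\ v^T\hat\Omega[\pi_{\xi,\xi'}]v.\tag{6}$$
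Combining estimators that are valid for pairs of models is an idea also used by Juditsky and Nemirovski [7].

**Theorem 4.** *Let $K$ be an integer with $0\le K<k_2$. Choose $\varepsilon\in(0,1/4)$ such that $(K+2m)\varepsilon<\alpha_*(k_2-K)$ and $\alpha_j>\alpha_*+2\varepsilon$ for every visible spike. Take $w=d^{\alpha_*+\varepsilon}$ and a fixed integer $N>(K+2m)/\varepsilon$. Then (6) has error at most $\rho$ for every $\rho>\rho(K)$.*

The estimator (6) is not quadratic in $v$, and (5) is not constrained to be nonnegative definite. The next theorem shows that both features are necessary.

**Theorem 5.** *Let $\hat\Omega$ be a symmetric estimator. Suppose that $\lambda h^T\hat\Omega h=O_p(1)$, uniformly over the Gaussian members of $\mathcal P_d$ and over unit eigenvectors $h$ with a spiked eigenvalue $\lambda$. Assume one of the following:*

**(i)** $n=\lfloor d^\gamma\rfloor$ *and* $\alpha_m<\alpha_*$;

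**(ii)** $n/d\to0$ *and $\hat\Omega$ is nonnegative definite.*

*Then there is a sequence of Gaussian members of $\mathcal P_d$, with unit eigenvectors $h$ for the eigenvalue $c_+$, along which $h^T\hat\Omega h=o_p(1)$.*

In these two cases, keeping the leading diagonal entries of $V$ bounded forces another diagonal entry to vanish. This is the pattern found for two particular estimators in Theorems 7 and 8 of [16].

## 5. Application

Suppose that $n$ observations are taken from each of $N_d(\mu_1,\Sigma)$ and $N_d(\mu_2,\Sigma)$, where $\Sigma$ satisfies (2). In this section we also allow $m=0$. The optimal discriminant rule has error rate $\Phi(-\Delta/2)$, where $\Phi$ is the standard normal distribution function and
$$\Delta^2=(\mu_1-\mu_2)^T\Sigma^{-1}(\mu_1-\mu_2).$$
Let $\rho_{\rm Mah}$ be the infimum of those $\rho$ for which some estimator satisfies $P(|\hat\Delta^2/\Delta^2-1|>\rho)\to0$, uniformly over (2) and $\Delta\ge1$.

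**Theorem 6.** *If $k_1$ is not a positive integer, then $\rho_{\rm Mah}=\rho(K_1)$.*

If the largest spike is visible, then $k_1=k_2$. Having to estimate the direction $\mu_1-\mu_2$ then does not increase the minimax error.

## A. Appendix

Throughout, $C$ denotes a constant that does not depend on $d$ or on the member of the class. For matrices, $\|\cdot\|$ is the operator norm.

**Proof of Theorem 2.** Let $z_j^T$ be the $j$-th row of $Z$, and let $Z_J$ consist of the rows indexed by $J$. Put $U=n^{-1}\sum_{j>m}\lambda_jz_jz_j^T$ and $\kappa=n^{-1}\sum_{j>m}\lambda_j$, and write $Q={\rm diag}(q_j)$.

*Step 1: a good event.* For independent centered symmetric $n\times n$ matrices $B_j$, Theorem I of Tropp [14] gives
$$\Big(E\Big\|\sum_jB_j\Big\|^2\Big)^{1/2}\le C(\log n)^{1/2}\Big\|\sum_jEB_j^2\Big\|^{1/2}+C(\log n)\Big(E\max_j\|B_j\|^2\Big)^{1/2}.$$
We have $E(z_jz_j^T-I_n)^2\preceq(n+M)I_n$ and $E\max_j(\|z_j\|^2-n)^2\le dnM$. Hence
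$$E\|U-\kappa I_n\|\le C(d/n)^{1/2}\log n,\qquad E\max_{j>m}\lambda_j\|z_j\|^2/n\le C(d/n)^{1/2}.$$
Let $J_0=\{1,\dots,m\}$. If $\eta\to0$ slowly enough, the event
$$\mathcal E=\Big\{\|U-\kappa I_n\|\le\eta w,\ \ \max_{j>m}\lambda_j\|z_j\|^2/n\le\eta w,\ \ \|n^{-1}Z_{J_0}Z_{J_0}^T-I_m\|\le\eta\Big\}$$
therefore has probability tending to one.

On $\mathcal E$, Weyl's inequalities give $\hat\lambda_j\ge\kappa-\eta w$ for all $j$, and $\hat\lambda_j\le\kappa+\eta w$ for $j>m$. The left side of (4) is increasing in $\hat\kappa$. It is at most $1/w$ at $\kappa-(1+\eta)w$ and at least $1/w$ at $\kappa-(1-\eta-m/n)w$. Thus
$$|\hat\kappa-\kappa+w|\le(\eta+m/n)w\quad\text{on }\mathcal E.\tag{7}$$

*Step 2: a small block.* Fix $j,k$ and let $J=J_0\cup\{j,k\}$. Put
$$A_0=n^{-1}\sum_{i\notin J}\lambda_iz_iz_i^T-(\kappa-w)I_n,\qquad A=A_0-(\hat\kappa-\kappa+w)I_n,\qquad L=\frac wnZ_JA^{-1}Z_J^T-I.$$
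On $\mathcal E$, both $A_0/w$ and $A/w$ equal $I_n+o(1)$ in norm, uniformly in $j,k$. In particular,
$$A^{-1}=\sum_{i\ge0}(\hat\kappa-\kappa+w)^iA_0^{-i-1}.$$
For a fixed symmetric $B$, independence and the fourth-moment bound give
$$E\|Z_JBZ_J^T-{\rm tr}(B)I\|_F^2\le C\|B\|_F^2\le Cn\|B\|^2.$$
The matrix $A_0$ is independent of $Z_J$. We apply this bound conditionally on $A_0$, on the event $\{\|A_0-wI_n\|\le w/2\}\supset\mathcal E$. By (7) and Minkowski's inequality,
$$\Big\{E\big(1_{\mathcal E}\|Z_JA^{-1}Z_J^T-{\rm tr}(A^{-1})I\|^2\big)\Big\}^{1/2}\le C\sqrt n\sum_{i\ge0}(w/4)^i(2/w)^{i+1}\le C\sqrt n/w.$$
Now $S_D-\hat\kappa I_n=A+n^{-1}Z_J^T\Lambda_JZ_J$. So $A^{-1}-(S_D-\hat\kappa I_n)^{-1}$ lies between $0$ and $A^{-1}$ and has rank at most $m+2$. By (4), $(w/n){\rm tr}(A^{-1})=1+O(1/n)$ on $\mathcal E$. Hence
$$E(1_{\mathcal E}\|L\|^2)\le C/n.\tag{8}$$

*Step 3: the entries of $D$.* By definition,
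$$Q+D=w^{-1}\{\Lambda-n^{-1}\Lambda Z(S_D-\hat\kappa I_n)^{-1}Z^T\Lambda\}.\tag{9}$$
By Woodbury's identity, the $J\times J$ block of (9) is $(Q_J^{-1}+L)^{-1}$. With $F=Q_J^{1/2}LQ_J^{1/2}$, this gives
$$D_{JJ}=-Q_J\{L-LQ_J^{1/2}(I+F)^{-1}Q_J^{1/2}L\}Q_J.$$
We claim that $\|F\|=o(1)$ on $\mathcal E$. Put $B=n^{-1/2}Q_J^{1/2}Z_J$. For $i>m$, the $i$-th row of $B$ has squared norm at most $\eta$, and $q_i\le c_+/w$. With the third condition in $\mathcal E$, this gives $\|BB^T-Q_J\|=o(1)$. The claim follows because $F=B(wA^{-1})B^T-Q_J$.

Since $L\succeq-I$, we have $L^2\preceq\|L\|(L+2I)$, and so $\|LQ_J^{1/2}\|^2\le3\|L\|$. Therefore $|D_{jk}|\le7q_jq_k\|L\|$ on $\mathcal E$, and (8) yields
$$E(1_{\mathcal E}D_{jk}^2)\le Cq_j^2q_k^2/n.\tag{10}$$

*Step 4: symmetry.* Multiplying the rows of $Z$ by signs $e_j$ preserves the law of $Z$. It leaves $S_D$, $\hat\kappa$ and $\mathcal E$ unchanged, and by (9) it turns $D_{jk}$ into $e_je_kD_{jk}$. Hence the variables $1_{\mathcal E}D_{jk}$, $j<k$, are orthogonal in mean square to each other and to the diagonal entries.

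The three bounds now follow from (10) and Markov's inequality. For the diagonal part of $u^TDu$ we use Minkowski's inequality in place of orthogonality. □

**Proof of Theorems 3 and 4.** Put $r(t)=\pi(t)\prod_{l=1}^N\{1+t/(lw)\}^{-1}$. The function $\{1-r(t)\}/t$ vanishes at infinity and is regular at zero. Its residue at $-lw$ is
$$\pi(-lw)\prod_{i\ne l}(1-l/i)^{-1}=\beta_l.$$
It therefore equals $\sum_l\beta_l/(t+lw)$. For $\hat\Omega[\pi]$ we obtain
$$V=I_d-r(\Lambda)+\sum_{l=1}^N\beta_lD(lw).\tag{11}$$

Let $\xi^*=(1/\lambda_j)_{j\in\mathcal H}\in\Xi$, and take $\pi=\pi_{\xi^*,\xi'}$ for a nonrandom $\xi'\in\Xi$. In Theorem 3, $\mathcal H$ is empty and $\pi=\pi_K$.

For $j>m$, we have $r(\lambda_j)=\pi_K(\lambda_j)+o(1)$. For $j\in\mathcal H$, we have $r(\lambda_j)=0$. A visible spike satisfies $\lambda_j\ge d^\varepsilon w$ for large $d$. With $K'=K+2|\mathcal H|$, this gives
$$|r(\lambda_j)|\le Cw^{K'}(w/\lambda_j)^{N-K'}\le Cd^{(\alpha_*+2\varepsilon)K'-\varepsilon N}\to0.$$
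Thus $\|r(\Lambda)\|\le\rho(K)+o(1)$.

Next,
$$|\beta_l|\le Cw^K\prod_{j\in\mathcal H}(w/d^{\alpha_j})^2,\qquad\|Q(lw)\|\le\min(1,\lambda_1/w).\tag{12}$$
If $1\in\mathcal H$, the factor $\|Q(lw)\|^2$ in Theorem 2 cancels the factor with $j=1$ in (12). So, for a unit vector $u$,
$$\sum_l\beta_lu^TD(lw)u=O_p\Big(n^{-1/2}w^K\prod_{j\in\mathcal H,\,j\ge2}(w/d^{\alpha_j})^2\Big).$$
In Theorem 3, the exponent of $d$ in this bound is $K(\alpha_*+\varepsilon)-\gamma/2<0$. In Theorem 4, it is at most $(K+2m)\varepsilon-\alpha_*(k_2-K)<0$. In both cases,
$$u^TVu=1-u^Tr(\Lambda)u+o_p(1).\tag{13}$$
For $u=\Lambda^{-1/2}H^Tv/\theta(v)^{1/2}$, the left side is $v^T\hat\Omega[\pi]v/\theta(v)$. Together with polarization, this proves Theorem 3.

For Theorem 4, put $f(\xi,\xi')=v^T\hat\Omega[\pi_{\xi,\xi'}]v$. Since $f$ is symmetric in its two arguments,
$$\min_{\xi'}f(\xi^*,\xi')\le\hat\theta(v)\le\max_{\xi'}f(\xi^*,\xi').$$
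The function $f$ is affine in each coordinate of $\xi'$, so both extremes are attained at vertices of $\Xi$. We apply (13) at each of the at most $2^m$ vertices. □

We turn to the lower bounds. They use two priors with matching moments, as in [8, 9], and the fact that small spikes cannot be detected, for which see [12]. We need two standard facts about Gaussian vectors.

**(G1)** The total variation distance between $N(\mu,A)$ and $N(\mu,B)$ is at most $C\|A^{-1/2}(B-A)A^{-1/2}\|_F$. This follows from Pinsker's inequality.

**(G2)** Suppose that, given a $\sigma$-field $\mathcal F$, the variable $W$ is a polynomial of degree at most two in a Gaussian vector. If $W=O_p(1)$, then $E(W^2|\mathcal F)=O_p(1)$. Indeed, hypercontractivity gives $E(W^4|\mathcal F)\le81E(W^2|\mathcal F)^2$. By the Paley–Zygmund inequality, $W^2\ge E(W^2|\mathcal F)/2$ with conditional probability at least $1/324$.

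By scaling, we assume that $c_+=1$, and we fix $a_0\in(a_-,a_+)$. Let $p=d-O(1)$, $n_0\in\{n,2n\}$ and $s=(p/n_0)^{1/2}\asymp d^{\alpha_*}$. A *node* is a sequence $t=t(d)$ with $t\ge c_-$ and $t=o(s)$. Let
$$\mathcal Y=\{Y\in\mathbb R^{p\times n_0}:\|Y^TY/p-I\|\le4/s\},$$
and let $P_0$ be the standard Gaussian law conditioned on $\mathcal Y$. For $Y\in\mathcal Y$ and a node $t$, put
$$\Gamma(t)=\{I_p+(1/t-1)YY^T/p\}^{-1}.$$
This matrix is the identity on the kernel of $Y^T$. On an eigenvector of $YY^T/p$ with eigenvalue $1+\delta$, $|\delta|\le4/s$, it acts as $t/(1+\delta-\delta t)=t\{1+o(1)\}$. Hence, for large $d$ and uniformly on $\mathcal Y$, it is positive definite and
$${\rm tr}\,\Gamma(t)/p=1+o(1/s),\qquad\|\Gamma(t)\|_F^2\le2p.\tag{14}$$

The first lemma provides a prior under which the unknown directions are asymptotically Gaussian given the data.

**Lemma 1.** *Let $t_1,\dots,t_q$ be nodes, with $q$ fixed. For $G=[g_1,\dots,g_q]$ in $\mathcal G=\{G\in\mathbb R^{p\times q}:\|G^TG-I\|\le1/s\}$, put*
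$$\Psi_G=\Big\{I_p+\sum_i(1/t_i-1)g_ig_i^T\Big\}^{-1}.$$
*Then $\Psi_G$ has eigenvalues $t_i\{1+o(1)\}$ on the column space of $G$ and is the identity on its orthogonal complement. There is a prior on $\mathcal G$ for which the following two laws of $(G,Y)$ are at total variation distance $o(1)$:*

**(a)** *$G$ follows the prior and, given $G$, the columns of $Y$ are i.i.d. $N(0,\Psi_G)$;*

**(b)** *$Y\sim P_0$ and, given $Y$, the $g_i$ are independent $N(0,\Gamma(t_i)/p)$.*

*Proof.* Let $\bar t=\max(1,t_1,\dots,t_q)$ and $\Theta={\rm diag}(1/t_i-1)$, so that $\|\Theta\|\le C$. On the column space of $G$, the eigenvalues of $\Psi_G^{-1}$ are those of $I+(G^TG)^{1/2}\Theta(G^TG)^{1/2}$. These equal $1/t_i+O(1/s)$, which proves the first assertion.

Let $P^*$ be the law on $\mathcal G\times\mathcal Y$ with density proportional to
$$\exp\Big\{-\frac p2\|G\|_F^2-\frac12\|Y\|_F^2-\frac12\sum_i(1/t_i-1)\|Y^Tg_i\|^2\Big\}.$$
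We take its $G$-marginal as the prior. Its two conditional laws are the Gaussian laws in (a) and (b), conditioned on $\mathcal Y$ and $\mathcal G$ respectively. We show that both conditioning events have probability $1-o(1)$, uniformly.

For $G\in\mathcal G$, write $Y=\Psi_G^{1/2}Y_0$ with $Y_0$ standard Gaussian. With probability $1-o(1)$, the singular values of $Y_0$ lie within $1.2\sqrt{n_0}$ of $\sqrt p$, and then $\|Y_0^TY_0/p-I\|\le3/s$. Also,
$$\|Y_0^T(\Psi_G-I)Y_0\|/p=O_p(\bar tn_0/p)=o_p(1/s).$$
So $Y\in\mathcal Y$ with probability $1-o(1)$.

For $Y\in\mathcal Y$, (14) shows that each entry of $G^TG-I$ has mean $o(1/s)$ and variance at most $4/p=o(s^{-2})$. So $G\in\mathcal G$ with probability $1-o(1)$.

It remains to show that the $Y$-marginal of $P^*$ is within $o(1)$ of $P_0$. Its density relative to the standard Gaussian law is proportional to $1_{\mathcal Y}e^{-F(Y)}\{1+o(1)\}$. Here $F(Y)=\sum_kf(\sigma_k)$, the $\sigma_k$ are the singular values of $Y$, and
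$$f(\sigma)=\frac12\sum_i\log\{1+(1/t_i-1)\sigma^2/p\}.$$
On the interval of $\sigma$ allowed by $\mathcal Y$, we have $|f'|\le C\bar t/\sqrt p$. Extend $f$ continuously by constants outside that interval. The vector of singular values is 1-Lipschitz in Frobenius norm, so $F$ has Lipschitz constant $\eta\le C\bar t/s\to0$. Gaussian concentration and Jensen's inequality give
$$E(e^{-(F-EF)}-1)^2\le e^{2\eta^2}-1\to0,$$
which completes the proof. □

**Lemma 2.** *Let $t_0<\dots<t_q$ be nodes, with $q$ fixed, and put $\ell_i=\prod_{k\ne i}t_k/(t_k-t_i)$. Then, uniformly on $\mathcal Y$,*
$$\Big\|\sum_{i=0}^q\ell_it_i\Gamma(t_i)\Big\|_F\le C\sqrt n\,s^2\prod_{i=0}^q(t_i/s).$$

*Proof.* For $q=0$, use (14). Let $q\ge1$. The $\ell_i$ are Lagrange weights, so $\sum_i\ell_if(t_i)=f(0)$ for every polynomial $f$ of degree at most $q$. In particular $\sum_i\ell_it_i=0$, and the matrix vanishes on the kernel of $Y^T$. Its other $n_0$ eigenvalues have the form
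$$\sum_i\frac{\ell_it_i^2}{1+\delta-\delta t_i}=-(1+\delta)(-\delta)^{q-1}\prod_i\frac{t_i}{1+\delta-\delta t_i}.$$
For $\delta\ne0$, this identity says that the residues of $t/\{(1+\delta-\delta t)\prod_i(1-t/t_i)\}$ sum to zero. For $\delta=0$, it follows by continuity. Since $|\delta|\le4/s$, the right side is at most $Cs^{1-q}\prod_it_i$ in absolute value. □

**Lemma 3.** *Let $\mathcal J\subset\{1,\dots,m\}$ satisfy $\alpha_j<\min(\alpha_*,\gamma)$ for all $j\in\mathcal J$. Let $K\ge0$ be an integer such that*
$$(K+1)\alpha_*+2\sum_{j\in\mathcal J}(\alpha_*-\alpha_j)>\gamma/2,\tag{15}$$
*and let $0\le\rho<\rho(K)$. Then there are priors $\Pi_\pm$ for a vector $\mu\in\mathbb R^p$ and a covariance matrix $\Psi$, and constants $\theta_\pm\ge1$ with $(1-\rho)\theta_+>(1+\rho)\theta_-$, such that the following hold.*

**(a)** *For each $j\in\mathcal J$, $\Psi$ has one eigenvalue asymptotic to $d^{\alpha_j}$ times a constant in $(a_-,a_+)$. Its other eigenvalues lie in $[c',1]$ for a constant $c'>c_-$.*

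**(b)** *Under $\Pi_\pm$, $\|\mu\|=O_p(1)$ and $1+\mu^T\Psi^{-1}\mu=\theta_\pm+o_p(1)$.*

**(c)** *Given $(\mu,\Psi)$, let $Y$ have $2n$ i.i.d. $N(0,\Psi)$ columns, and let $y\sim N(\mu,\Psi/\nu)$ independently. The two marginal laws of $(Y,y)$ are at total variation distance $o(1)$, uniformly for $|\nu/n-1|\le n^{-1/4}$.*

*Proof.* *Step 1: the nodes.* Choose $[c_1,c_2]\subset(c_-,1)$ such that $T=T_K((c_2+c_1)/(c_2-c_1))$ satisfies $\rho T<1$. Let $t_0<\dots<t_K$ be points of $[c_1,c_2]$ with
$$T_K\Big(\frac{c_2+c_1-2t_i}{c_2-c_1}\Big)=(-1)^i.$$
For each $j\in\mathcal J$, add two nodes that are multiples of $d^{\alpha_j}$ by constants in $(a_-,a_+)$. Choose these constants distinct, and so that the two nodes of each pair are adjacent. List all the nodes as $t_0<\dots<t_q$.

The weight $\ell_i$ of Lemma 2 has sign $(-1)^i$. For $i>K$, every factor of $\ell_i$ is bounded and the factor with $k=0$ is $O(1/t_i)$. So $|\ell_i|t_i=O(1)$ and $\ell_i\to0$. For $i\le K$, $\ell_i$ converges to the Lagrange weight for $t_0,\dots,t_K$ alone. Applying those weights to the Chebyshev polynomial gives $\sum_i|\ell_i|\to T$. Also $\sum_i\ell_i=1$.

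*Step 2: the priors.* Let $I_+$ and $I_-$ be the sets of even and odd indices. Each contains exactly one node of every pair. Put $\theta_\pm=1+\tau(T\pm1)/2$, with a constant $\tau$ so large that
$$\rho<\frac{\tau}{2+\tau T}=\frac{\theta_+-\theta_-}{\theta_++\theta_-}.$$
Let $b_i=(\tau|\ell_i|t_i)^{1/2}=O(1)$ and $\bar t=4\max(1,t_q)$. Then $\bar t=o(s)$ and $\bar t=o(n)$.

Under $\Pi_\pm$, draw $G$ from the prior of Lemma 1 for the nodes indexed by $I_\pm$, with $n_0=2n$, and set $\Psi=\Psi_G$. The matrix $\Upsilon=I+\bar tGG^T-\Psi$ is nonnegative definite, has bounded rank, and has norm $O(\bar t)$. Given $G$, draw
$$\mu\sim N(Gb,\Upsilon/n),\qquad b=(b_i)_{i\in I_\pm}.$$
If $I_-$ is empty, this means $\Psi=I$ and $\mu=0$.

Lemma 1 gives (a). Since $\|\mu-Gb\|=o_p(1)$, $\|\Psi^{-1}\|\le C$ and $G^TG\to I$,
$$\mu^T\Psi^{-1}\mu=\sum_{i\in I_\pm}b_i^2/t_i+o_p(1)=\tau(T\pm1)/2+o_p(1).$$
This gives (b).

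*Step 3: the distance.* Given $G$, the vector $y$ is independent of $Y$ and has law $N(Gb,\Upsilon/n+\Psi/\nu)$. Because $\Upsilon$ has bounded rank, (G1) lets us replace this covariance by $(\Upsilon+\Psi)/\nu=(I+\bar tGG^T)/\nu$ at a cost $O(|\nu/n-1|)$. We may then write
$$y=\sum_{i\in I_\pm}\{b_i+(\bar t/\nu)^{1/2}\eta_i\}g_i+\nu^{-1/2}e,$$
where the scalars $\eta_i$ and the vector $e$ are standard Gaussian and independent of each other and of $(G,Y)$.

At a further cost $o(1)$, we use law (b) of Lemma 1. Then $Y\sim P_0$ under both priors. Given $Y$ and the $\eta_i$, the vector $\sqrt\nu\,y$ is centered Gaussian with covariance
$$I+\frac\nu p\sum_{i\in I_\pm}\{b_i+(\bar t/\nu)^{1/2}\eta_i\}^2\,\Gamma(t_i).$$
By (14), setting the $\eta_i$ to zero changes this matrix by $O_p(\bar t^{1/2}/s)=o_p(1)$ in Frobenius norm. By (G1), the cost is again $o(1)$.

The two covariance matrices that remain dominate $I$. By Lemma 2, their difference has Frobenius norm
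$$\frac{\nu\tau}p\Big\|\sum_i\ell_it_i\Gamma(t_i)\Big\|_F\le C\sqrt n\prod_{i=0}^q(t_i/s).$$
This tends to zero by (15), and (G1) gives (c). □

**Proof of Theorem 5.** In each case we construct a prior under which a $p\times p$ principal block $B$ of $\hat\Omega$ satisfies
$${\rm tr}(B)=o_p(p),\qquad\|B\|_F=o_p(p).\tag{16}$$
Under this prior, $\Sigma$ will lie in the class with probability tending to one, and a hyperplane of the corresponding $\mathbb R^p$ will consist of eigenvectors with eigenvalue one.

This suffices. Let $h$ be uniform on the unit sphere of that hyperplane. Given $\Sigma$ and the data, $h^TBh$ has mean at most $(|{\rm tr}B|+\|B\|_F)/(p-1)$ in absolute value, and variance at most $2\|B\|_F^2/(p-1)^2$. Hence $E\min(1,|h^TBh|)\to0$ under the prior, and therefore also along some nonrandom sequence $(\Sigma,h)$.

*Case (i).* Take $p=d-m+1$, $n_0=n$ and
$$\Sigma={\rm diag}(a_0d^{\alpha_1},\dots,a_0d^{\alpha_{m-1}})\oplus\Psi.$$
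Let $B$ be the block of $\hat\Omega$ corresponding to $\Psi$. The first $m-1$ coordinates of the data are independent of everything else and have a fixed law.

Put $t_0=1$, and let $t_1<\dots<t_q$ be multiples of $d^{\alpha_m}$ by constants in $(a_-,a_+)$. Since $\alpha_m<\alpha_*$, we can fix $q\ge1$ so large that the bound in Lemma 2 tends to zero. Note that $\ell_0\to1$ and $\ell_i\to0$ for $i\ge1$.

For each $i\ge1$, let $\Psi$ follow the prior of Lemma 1 with the single node $t_i$. The vector $g=g_1$ is then an eigenvector with eigenvalue $t_i\{1+o(1)\}$, and $\|g\|\to1$. By assumption $t_ig^TBg=O_p(1)$. The same holds under law (b) of Lemma 1, where the conditional second moment of this variable given the data is
$$\{t_i\,{\rm tr}(B\Gamma(t_i))/p\}^2+2t_i^2\|\Gamma(t_i)^{1/2}B\Gamma(t_i)^{1/2}\|_F^2/p^2.$$
Since $t_i>1$, we have $\Gamma(t_i)\succeq I$. So (G2) shows that, when $Y\sim P_0$,
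$$t_i\,{\rm tr}(B\Gamma(t_i))=O_p(p)\quad(i=1,\dots,q),\qquad\|B\|_F=o_p(p).$$
As $\Gamma(t_0)=I$, Lemma 2 now gives
$$\ell_0\,{\rm tr}(B)={\rm tr}\Big(B\sum_{i\ge0}\ell_it_i\Gamma(t_i)\Big)-\sum_{i\ge1}\ell_it_i\,{\rm tr}(B\Gamma(t_i))=o_p(p).$$
Thus (16) holds under $P_0$. By Lemma 1, it also holds under the prior with node $t_1$. The required hyperplane is $g^\perp$.

*Case (ii).* Take $p=d-m$, and let $\tau\to\infty$ with $\tau=o(\min(d^{\alpha_1},d/n))$. Draw $g\sim N(0,\tau I_p/p)$, and set
$$\phi=((a_0d^{\alpha_1})^{1/2},g^T)^T,\qquad\Sigma=(I_{p+1}+\phi\phi^T)\oplus{\rm diag}(a_0d^{\alpha_2},\dots,a_0d^{\alpha_m}).$$
Let $B$ be the block of $\hat\Omega$ on the coordinates of $g$. The vector $\phi$, padded with zeros, is an eigenvector with eigenvalue $1+\|\phi\|^2=a_0d^{\alpha_1}\{1+o_p(1)\}$. Hence $\phi^T\hat\Omega\phi=O_p(1)$.

Represent the first $p+1$ coordinates of $x_k$ as $f_k\phi+e_k$, with independent standard Gaussian $f_k$ and $e_k$. Given the data and $f=(f_k)$, the vector $g$ is Gaussian with covariance
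$$(p/\tau+\|f\|^2)^{-1}I_p=\{1+o_p(1)\}(\tau/p)I_p.$$
Since $\hat\Omega\succeq0$, the conditional mean of $\phi^T\hat\Omega\phi$ is at least $\{1+o_p(1)\}\tau\,{\rm tr}(B)/p$. By (G2), ${\rm tr}(B)=O_p(p/\tau)$. As $\|B\|_F\le{\rm tr}(B)$, we obtain (16). The hyperplane is again $g^\perp$. □

**Proof of Theorem 1.** If $K_2=0$, the zero matrix gives the upper bounds. Otherwise $K_2<k_2$, and they follow from Theorems 3 and 4.

A matrix estimator with error at most $\rho<1$ satisfies the boundedness hypothesis of Theorem 5 and violates its conclusion. This gives (iii) and the second part of (ii).

It remains to show that $\rho_{\rm all}\ge\rho(K_2)$. Let $\rho<\rho(K_2)$. We apply Lemma 3 with $K=K_2$ and the following set $\mathcal J$.

- If $\gamma<1/2$, then $K_2=0$ and we take $\mathcal J=\emptyset$. Condition (15) reads $\alpha_*>\gamma/2$, which holds.
- If $\gamma\ge1/2$, then $\alpha_*<\gamma$ and we take $\mathcal J=\{2\le j\le m:\alpha_j<\alpha_*\}$. Condition (15) reads $K_2+1>k_2$, which holds.

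For each $j\in\{2,\dots,m\}\setminus\mathcal J$, reserve one independent Gaussian coordinate with variance $a_0d^{\alpha_j}$. On the remaining $1+p$ coordinates, put $\lambda=a_0d^{\alpha_1}$ and let
$$x_k=\begin{pmatrix}\sqrt\lambda f_k\\ f_k\mu+e_k\end{pmatrix},\qquad f_k\sim N(0,1),\quad e_k\sim N(0,\Psi),$$
with $f_k$ and $e_k$ independent. The covariance matrix of this block is
$$A\,(\lambda\oplus\Psi)\,A^T,\qquad A=\begin{pmatrix}1&0\\ \mu/\sqrt\lambda&I_p\end{pmatrix}=I+o_p(1).$$
Its ordered eigenvalues are therefore those of $\lambda\oplus\Psi$ up to factors $1+o_p(1)$. It is also a rank-one perturbation of $0\oplus\Psi$, so at most $|\mathcal J|+1$ of its eigenvalues exceed one. By Lemma 3(a), condition (2) holds with probability tending to one under both priors.

For the first coordinate vector $v$, Lemma 3(b) gives
$$\theta(v)=\lambda^{-1}(1+\mu^T\Psi^{-1}\mu)=\lambda^{-1}\{\theta_\pm+o_p(1)\}.$$
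Since $(1-\rho)\theta_+>(1+\rho)\theta_-$, an estimator with error at most $\rho$ would give a test between $\Pi_+$ and $\Pi_-$ whose two error probabilities tend to zero.

Now condition on $f=(f_k)$, whose law is the same under both priors. An orthogonal transformation of the $n$ observations reduces the remaining data to $y\sim N(\mu,\Psi/\nu)$, with $\nu=\|f\|^2$, and $n-1$ independent $N(0,\Psi)$ vectors. We have $|\nu/n-1|\le n^{-1/4}$ with probability tending to one. By Lemma 3(c), the error probabilities of any test sum to at least $1-o(1)$, a contradiction. □

**Proof of Corollary 1.** The assertion about $\rho_{\rm nnd}$ follows from Theorem 5(ii).

Suppose that $\log n/\log d\to1$. For any $\gamma<1$ we may keep only $\lfloor d^\gamma\rfloor$ observations. Given $K$, choose $\gamma$ so close to one that $\alpha_m>\alpha_*$ and $K<\gamma/(1-\gamma)$. Theorem 3 gives $\rho_{\rm sym}\le\rho(K)$, and $\rho(K)\to0$ as $K\to\infty$. A diagonal choice of $K$ gives a single consistent estimator.

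Otherwise $n\le d^\gamma$ along a subsequence, for some $\gamma<1$. The last part of the preceding proof applies along that subsequence, whether or not $k_2$ is an integer. It gives $\rho_{\rm all}\ge\rho(K_2)>0$. □

**Proof of Theorem 6.** For the lower bound, let $\rho<\rho(K_1)$ and apply Lemma 3 with $K=K_1$. Take $\mathcal J=\emptyset$ if $\gamma<1/2$, and $\mathcal J=\{j\le m:\alpha_j<\alpha_*\}$ otherwise. Set
$$\Sigma=1\oplus\Psi\oplus{\rm diag}(a_0d^{\alpha_j}:j\le m,\ j\notin\mathcal J),\qquad\mu_1=(1,\mu^T,0)^T,\qquad\mu_2=0.$$
Then $\Delta^2=1+\mu^T\Psi^{-1}\mu\ge1$. The informative part of the data is equivalent to $y\sim N(\mu,\Psi/n)$ and $2n-1$ independent $N(0,\Psi)$ vectors. The testing argument in the proof of Theorem 1 shows that $\rho_{\rm Mah}\ge\rho$.

For the upper bound, we may assume that $K=K_1\ge1$, so that $\gamma>1/2$. Split each sample into three nearly equal parts. Construct $\hat R$ from differences of pairs in the first part of the first sample. Let $y_1$ and $y_2$ be the differences of the two sample means in the second and third parts. Choose $\varepsilon$, $w$ and $N$ as in Theorem 4, with $k_1$ in place of $k_2$, and put
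$$\hat\Delta^2=\min_{\xi\in\Xi}\max_{\xi'\in\Xi}\ y_1^T\hat\Omega[\pi_{\xi,\xi'}]y_2.$$
As in the proof of Theorem 4, it suffices to consider $\xi=\xi^*$ and a vertex $\xi'$.

Write $\Lambda^{-1/2}H^Ty_i=u+e_i$, where $u=\Lambda^{-1/2}H^T(\mu_1-\mu_2)$ and $\|u\|=\Delta$. The $e_i$ are centered, have covariance $O(1/n)I_d$, and are independent of each other and of $V$. Given $V$, the statistic $(u+e_1)^TV(u+e_2)$ has mean $u^TVu$ and variance at most
$$C(\|Vu\|^2/n+\|V\|_F^2/n^2).$$
Since $K<k_1$, (12) gives $\max_l\beta_l^2/n\to0$. Also $\|Q(lw)\|_F^2\le m+Cd/w^2\le Cn$. By (11) and Theorem 2, the conditional variance is
$$O_p\Big(\frac{\Delta^2}n+\frac d{n^2}+\frac{\Delta^2\max_l\beta_l^2}n\Big)=o_p(\Delta^4).$$
Since $k_1\le k_2$, (13) applies and gives $|u^TVu/\Delta^2-1|\le\rho(K_1)+o_p(1)$. Hence $\rho_{\rm Mah}\le\rho(K_1)$. □
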